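# Concurrent Learning Adaptive Model Predictive Control without a Learning Phase: A Sharp Trade-off between Learning Weight and Sampling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the adaptive model predictive control scheme in which the input and the model parameter are found together, by minimizing the predicted quadratic cost plus $\gamma$ times the model error on recorded data. The record is allowed to grow along the closed-loop trajectory. No excitation is assumed, and each optimization is assumed to be solved globally. For every compact family of stabilizable linear plants with $n$ states, and every sampling time $h\le1$, any weight $\gamma\ge\gamma_0h^{-2(n-1)}$ gives global exponential stability of the true plant and a finite $\mathcal L_2$ gain. The same weights give local exponential stability for smooth, input-constrained nonlinear plants with stabilizable linearizations and noise-free data. The exponent is sharp for every $n\ge2$: for a certain nonconvex linear family, every $\gamma\le c_0h^{-2(n-1)}$ leads to exponential divergence from a suitable state and noise-free record. In an explicit second-order example with an empty initial record, every weight fails from every nonzero state once the sampling is fast enough.

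## 1 Introduction

Model predictive control (MPC) computes an optimal input from a model, applies it for one sampling period, and then computes a new one. When the model is uncertain, it has to be learned from data. Concurrent learning [5] does this with recorded data, and it was combined with MPC in [6] by switching from a learning phase to a control phase.

Anubi [2] proposed to avoid the switch by making the parameter a decision variable. The objective is the predicted cost plus $\gamma$ times the model error on a record. However, the record in [2] is fixed and must be exciting, so it has to be collected beforehand. Also, the closed loop analyzed there is written with the estimated parameter in place of the true one, and $\gamma>0$ is left arbitrary. It is therefore natural to ask whether the learning phase can be removed entirely. If the controller records its own trajectory, for which weights and sampling times does it stabilize the true plant?

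Objectives of this type go back to the cost-biased estimation of Kumar and Becker [9]; see [4] for linear systems and [11] for episodic reinforcement learning. In [4,12], the bias is an average cost, which does not depend on the current state. In [1,12], the parameter is also confined to a confidence set, and it is changed only when the determinant of the data matrix has doubled. The scheme of [2] has none of these features.

For other controllers, stability without excitation is known. Examples are the exponential and finite-gain bounds of [3,13,14] and the event-triggered design of [7]. Within MPC, Köhler [8] treats linearly parametrized discrete-time systems. His guarantees are semi-global for open-loop stable plants, and regional, with sufficiently small uncertainty, for stabilizable ones. None of these works covers the joint optimization of [2] or its dependence on the sampling time.

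In this paper, the required weight is determined up to a constant factor, in the worst case over linear families with $n$ states and over initial records. It is of order $h^{-2(n-1)}$, where $h\le1$ is the sampling time. Such a weight suffices for every compact family of stabilizable linear plants, however large, unstable or nonconvex (Theorem 1). It also suffices locally for undisturbed nonlinear plants with stabilizable linearizations (Theorem 2). It is necessary for a particular nonconvex linear family (Theorem 3). Thus, sampling faster can destroy stability. The controller selects a wrong model whose plan would expose the error only later, and at the next sample it moves to another such model. The optimization is assumed to be solved exactly and globally throughout; its pseudospectral transcription is not considered.

Section 2 fixes the notation. Section 3 introduces the growing record and two estimates. Section 4 gives the scheme and its stability analysis. Section 5 proves the lower bound. Examples are worked out in Section 6, and Section 7 concludes.

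## 2 Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and $\|\cdot\|_2$ is the norm of $\mathcal L_2(0,\infty)$. The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ are stacked as $z=(x,u)\in\mathbb R^N$, $N=n+m$. The stage cost is $\ell(z)=\|x\|_Q^2+\|u\|_R^2$, with $Q,R\succ0$. The sampling time is $h\in(0,1]$, and $t_k=kh$, $x_k=x(t_k)$.

The letters $c,C$ denote positive constants that depend only on the family of plants and on $Q,R$. The letter $D$ denotes constants that may also depend on $h$ and $\gamma$. All of these may change from line to line. None depends on the true parameter, the record or the trajectory.

## 3 Concurrent Learning

In this section, the class of systems and the learning index are described. The plant is

$$\dot x=f(x,u,\theta_*)+w,\qquad u(t)\in\mathcal U, \tag{1}$$

where $\theta_*\in\Theta$ is unknown and $w\in\mathcal L_2$ is a disturbance. Let $M_\theta=[A_\theta\ \ B_\theta]$ be the Jacobian of $f(\cdot,\cdot,\theta)$ at $z=0$. Two standing assumptions are made.

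**(A1)** $\Theta\subset\mathbb R^p$ is compact, $f$ is of class $C^2$, and $f(0,0,\theta)=0$ on $\Theta$.

**(A2)** The pair $(A_\theta,B_\theta)$ is stabilizable for every $\theta\in\Theta$.

The family is called *linear* if $f(z,\theta)=M_\theta z$ and $\mathcal U=\mathbb R^m$. Its dependence on $\theta$ may still be nonlinear.

**Definition 1 (Growing record).** The learning index at time $t_k$ is

$$\epsilon_k(\theta)=\epsilon_0(\theta)+\int_0^{t_k}\|\dot x-f(x,u,\theta)\|^2dt. \tag{2}$$

Here $\epsilon_0$, a continuous nonnegative function, is the same integral over any data recorded in advance. The initial record is *noise-free* if $\epsilon_0(\theta_*)=0$, and *empty* if $\epsilon_0\equiv0$.

The following facts are standard [10]. The Riccati equation for $(A_\theta,B_\theta,Q,R)$ has a unique positive definite solution $P_\theta$, which is continuous in $\theta$. The linear-quadratic optimal cost is $V_\theta(x)=\|x\|_{P_\theta}^2$, the optimal gain is $K_\theta=-R^{-1}B_\theta^TP_\theta$, and

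$$2x^TP_\theta M_\theta z+\ell(z)=\|u-K_\theta x\|_R^2. \tag{3}$$

Put $A^c_\theta=A_\theta+B_\theta K_\theta$. By compactness, $cI\preceq P_\theta\preceq CI$ and $V_\theta(e^{A_\theta^c\tau}x)\le e^{-c\tau}V_\theta(x)$.

The first lemma bounds a whole predicted signal by its first sampling period. It is a small-time observability estimate of a familiar kind [15].

**Lemma 1.** Let $y(\tau)=Le^{A_\theta^c\tau}\xi$, where $\theta\in\Theta$ and the matrix $L$ and vector $\xi$ are arbitrary. Then, for $0<h\le1$,

$$\sup_{\tau\ge0}\|y(\tau)\|^2+\|y\|_2^2\le Ch^{1-2n}\int_0^h\|y\|^2d\tau .$$

*Proof.* It is enough to treat scalar $y$. By the Cayley–Hamilton theorem, $y$ solves a monic linear differential equation of order $n$. The companion matrices of these equations form a compact set of Hurwitz matrices. Hence the left side is at most $C\sum_{j<n}|y^{(j)}(0)|^2$.

The function $Y(s)=y(hs)$ solves a monic equation of order $n$ whose coefficients lie in a fixed compact set. For such an equation, $\int_0^1Y^2$ is a positive definite quadratic form in the initial data, and it is continuous in the coefficients. Therefore

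$$h^{2n-2}\sum_{j<n}|y^{(j)}(0)|^2\le\sum_{j<n}|Y^{(j)}(0)|^2\le C\int_0^1Y^2ds=\frac Ch\int_0^hy^2d\tau.\qquad\blacksquare$$

The second lemma is the determinant estimate commonly used in the analysis of optimistic algorithms, as in [1].

**Lemma 2.** Let $G\succeq\lambda I$, $\lambda>0$, and $Z\succeq0$ be $N\times N$ matrices, and let $1+\sigma=\det(G+Z)/\det G$. Then, for every matrix $\Delta$ with $N$ columns,

$$\operatorname{tr}\Delta Z\Delta^T\le\sigma\operatorname{tr}\Delta G\Delta^T,\qquad 1+\sigma\le(1+\lambda^{-1}\operatorname{tr}Z)^N .$$

*Proof.* The eigenvalues $\lambda_i$ of $G^{-1/2}ZG^{-1/2}$ lie in $[0,\lambda^{-1}\operatorname{tr}Z]$, and $1+\sigma=\prod_i(1+\lambda_i)$. In particular $\lambda_i\le\sigma$, so $Z\preceq\sigma G$. $\blacksquare$

## 4 Concurrent Learning Adaptive Model Predictive Control Scheme

In this section, the optimization of [2] is combined with the index (2). At time $t_k$, the controller solves

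$$W_k=\min_{\theta\in\Theta,\ \bar u(\cdot)}\ \int_0^\infty\ell(\bar x,\bar u)\,d\tau+\gamma\,\epsilon_k(\theta) \tag{4}$$

subject to

$$\dot{\bar x}=f(\bar x,\bar u,\theta),\qquad\bar x(0)=x_k,\qquad\bar u(\tau)\in\mathcal U .$$

Any global minimizer $(\theta_k,\bar u_k)$ is selected, and $u(t_k+\tau)=\bar u_k(\tau)$, $0\le\tau<h$, is applied to the true plant (1). The additional update law in [2] does not affect the input and is omitted. The subscripts $\theta_k$ and $\theta_*$ are shortened to $k$ and $*$.

For a linear family, minimizers exist and are given by

$$\theta_k\in\arg\min_{\theta\in\Theta}\{V_\theta(x_k)+\gamma\epsilon_k(\theta)\},\qquad\bar u_k(\tau)=K_ke^{A_k^c\tau}x_k. \tag{5}$$

### 4.1 Stability Analysis

The analysis rests on a quantitative form of an observation in [9]: a model that is optimistic, and that predicts its own plan correctly, has an optimal plan. In each period, therefore, either the true value function decreases or the determinant of the record grows. The main lemma allows perturbations, so that it applies to both linear and nonlinear plants.

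**Lemma 3.** There exists $\gamma_0\ge1$, depending only on the matrices $M_\theta$ and on $Q,R$, with the following property. Suppose that

$$\gamma\ge\gamma_0\,h^{-2(n-1)}. \tag{6}$$

Let $\theta_0,\dots,\theta_{\kappa-1}\in\Theta$, and let signals on $[0,t_\kappa]$ satisfy

$$\dot x=M_*z+\omega,\qquad u(t_k+\tau)=K_ke^{A_k^c\tau}x_k+\nu(t_k+\tau)\quad(0\le\tau<h).$$

Put $\Delta_k=M_*-M_k$ and $d_k=\int_{t_k}^{t_{k+1}}\|\Delta_kz\|^2dt$. Assume that, for some $\beta>0$,

$$\|x_0\|^2+\int_0^{t_\kappa}(\|\omega\|^2+\|\nu\|^2)\,dt\le\beta, \tag{7a}$$

$$V_k(x_k)+\frac\gamma2\int_0^{t_k}\|\Delta_kz\|^2dt\le V_*(x_k)+\beta\qquad(k<\kappa), \tag{7b}$$

$$\sum_{k<\kappa}\big(V_k(x_k)-V_k(x_{k+1})\big)\le\beta+2\gamma\sum_{k<\kappa}d_k. \tag{7c}$$

Then $\sum_{k\le\kappa}\|x_k\|^2\le D\beta$, with $D$ independent of $\kappa$ and $\beta$.

*Proof.* **Step 1: one sampling period.** Fix $k<\kappa$. Let $\bar x(\tau)=e^{A_k^c\tau}x_k$, $\bar u=K_k\bar x$, $\bar z=(\bar x,\bar u)$ and $\bar e=\Delta_k\bar z$. Put

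$$s_k=\|x_k\|_{P_*},\qquad a_k=\|\bar e\|_2\le Cs_k,\qquad b_k=\int_{t_k}^{t_{k+1}}(\|\omega\|^2+\|\nu\|^2)\,dt .$$

Gronwall's inequality gives

$$\sup_{[t_k,t_{k+1}]}\|x\|^2+\int_{t_k}^{t_{k+1}}\|z\|^2dt\le C(\|x_k\|^2+b_k). \tag{8}$$

The prediction error $\tilde x(\tau)=x(t_k+\tau)-\bar x(\tau)$ starts at zero and satisfies

$$\dot{\tilde x}=A_k\tilde x+B_k\nu+\omega+\Delta_kz=A_*\tilde x+B_*\nu+\omega+\bar e. \tag{9}$$

The first form in (9) gives

$$\sup_{[0,h]}\|\tilde x\|^2\le Ch(d_k+b_k). \tag{10}$$

Since $\bar e=\Delta_kz-\Delta_k(\tilde x,\nu)$ on $[0,h]$, Lemma 1 yields

$$h^{2n-1}a_k^2\le C(d_k+\beta). \tag{11}$$

Next, (3) is integrated, with $\theta=\theta_*$, along $\dot{\bar x}=M_*\bar z-\bar e$. By (7b),

$$\int_0^\infty\|\bar u-K_*\bar x\|_R^2d\tau=V_k(x_k)-V_*(x_k)+2\int_0^\infty\bar x^TP_*\bar e\,d\tau\le\beta+Cs_ka_k .$$

Lemma 1, used with $h=1$, now gives

$$\sup\|\bar u-K_*\bar x\|^2\le C(\beta+s_ka_k),\qquad\sup\|\bar e\|^2\le Ca_k^2\le Cs_ka_k .$$

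These bounds are inserted in $\dot{\bar x}=A_*^c\bar x+B_*(\bar u-K_*\bar x)-\bar e$ and in the second form of (9). The result is $\|x_{k+1}-e^{A_*^ch}x_k\|\le C(h\sqrt{s_ka_k}+\sqrt{h\beta})$. Thus, for some $\alpha\in(0,1/3)$ independent of $h$, $\gamma$ and $\theta_*$,

$$s_{k+1}\le(1-3\alpha h)s_k+C\big(h\sqrt{s_ka_k}+\sqrt{h\beta}\big). \tag{12}$$

Finally, let

$$G_k=\frac\beta\gamma I+\int_0^{t_k}zz^Tdt,\qquad1+\sigma_k=\frac{\det G_{k+1}}{\det G_k}.$$

By Lemma 2 and (7b),

$$\gamma d_k\le C\sigma_k(s_k^2+\beta). \tag{13}$$

**Step 2: boundedness.** Fix $\delta>0$ with $C\sqrt\delta\le\alpha$, where $C$ is the constant in (12). An index $k$ is called *large* if $s_k^2\ge\Lambda\beta$. A large index $k<\kappa$ is called *informative* if also $a_k>\delta s_k$. The number $\Lambda=\Lambda(h)\ge1$ is taken so big that three conditions hold:

- the index $0$ is not large;
- at large indices, the term $C\sqrt{h\beta}$ in (12) is at most $\alpha hs_k$;
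- at informative indices, the term $C\beta$ in (11) is at most half the left side.

At a large index, (12) then gives

$$s_{k+1}\le\begin{cases}e^{(C_1-\alpha)h}s_k,&k\text{ informative},\\ e^{-\alpha h}s_k,&\text{otherwise}.\end{cases} \tag{14}$$

At an informative index, (11), (13) and (6) give $\sigma_k\ge c_1\gamma h^{2n-1}\ge c_1\gamma_0h$. The constants $c_1,C_1$ do not depend on $h$, $\gamma$ or $\Lambda$. Choose $\gamma_0\ge1$ such that $\log(1+c_1\gamma_0)\ge2NC_1+1$. Since $h\le1$, concavity of the logarithm gives

$$\log(1+\sigma_k)\ge(2NC_1+1)h\qquad\text{for informative }k. \tag{15}$$

Let $i,\dots,j-1$ be consecutive large indices, where $j\le\kappa$ and $i-1$ is not large. Suppose that $q$ of them are informative. By (12), $s_i^2\le D\beta$. By (14),

$$s_k\le e^{C_1hq-\alpha h(k-i)}s_i\qquad(i\le k\le j).$$

Hence (8) gives $\int_{t_i}^{t_j}\|z\|^2dt\le De^{2C_1hq}\beta$. By (15) and Lemma 2,

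$$e^{(2NC_1+1)hq}\le\frac{\det G_j}{\det G_i}\le De^{2NC_1hq}.$$

It follows that $hq\le D$, and so $s_j^2\le D\beta$. Every index is either not large, or the first of such a run, or an endpoint $j$. Therefore

$$\max_{k\le\kappa}s_k^2\le D\beta. \tag{16}$$

**Step 3: summation.** Let $S=\sum_{k\le\kappa}\|x_k\|^2$. By (8), (16) and Lemma 2, $\sigma_k\le D$, and hence $\sigma_k\le D\log(1+\sigma_k)$. Summing (13) gives

$$\sum_{k<\kappa}d_k\le D\beta\log\frac{\det G_\kappa}{\det G_0}\le D\beta\log(2+S/\beta).$$

On the other hand, $V_k(\bar x(h))\le e^{-ch}V_k(x_k)$. Together with (10) and Young's inequality, this gives

$$V_k(x_k)-V_k(x_{k+1})\ge ch\|x_k\|^2-C(d_k+b_k).$$

By (7c), and by (16) for the last term of $S$, it follows that $S/\beta\le D\log(2+S/\beta)$. Since $S$ is finite, $S/\beta\le D$. $\blacksquare$

The result for linear plants can now be stated.

**Theorem 1.** Let the family be linear and satisfy (A1)–(A2), and let $h\in(0,1]$ and $\gamma$ satisfy (6). Then, for every $\theta_*\in\Theta$, every initial state and every initial record, each closed-loop trajectory satisfies

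$$\sup_{t\ge0}\|x(t)\|^2+\|z\|_2^2\le D\big(\|x_0\|^2+\epsilon_0(\theta_*)+\|w\|_2^2\big). \tag{17}$$

If $w=0$ and the initial record is noise-free, in particular if it is empty, then

$$\|x(t)\|\le De^{-t/D}\|x_0\|. \tag{18}$$

*Proof.* Lemma 3 is applied with $\omega=w$ and $\nu=0$. The residual of the model $\theta_k$ is $\Delta_kz+w$, so

$$\epsilon_k(\theta_k)\ge\tfrac12\int_0^{t_k}\|\Delta_kz\|^2dt-\|w\|_2^2 .$$

Since $\theta_*$ is a candidate at time $t_k$,

$$W_k=V_k(x_k)+\gamma\epsilon_k(\theta_k)\le V_*(x_k)+\gamma\big(\epsilon_0(\theta_*)+\|w\|_2^2\big). \tag{19}$$

Since $\theta_k$ is a candidate at time $t_{k+1}$,

$$V_k(x_k)-V_k(x_{k+1})\le W_k-W_{k+1}+2\gamma d_k+2\gamma\int_{t_k}^{t_{k+1}}\|w\|^2dt. \tag{20}$$

Let $\beta>C\gamma(\|x_0\|^2+\epsilon_0(\theta_*)+\|w\|_2^2)$, with $C$ sufficiently large. Then (7a) holds, and (19) gives (7b). Summing (20), with $W_\kappa\ge0$ and with (19) for $W_0$, gives (7c). Lemma 3 and (8), with $\kappa\to\infty$, prove (17).

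In the noise-free case, the argument can be restarted at any $t_k$, with $\epsilon_k$ as the initial record. Thus $S_k=\sum_{j\ge k}\|x_j\|^2$ satisfies $S_k\le D\|x_k\|^2$, so that $S_{k+1}\le(1-1/D)S_k$. Together with (8), this proves (18). $\blacksquare$

Next, nonlinear plants with input constraints are considered. Let $\mathcal J_\theta(\xi)$ be the infimum of the integral in (4) for the fixed model $\theta$ and the initial state $\xi$. The following lemma is a uniform version of the usual local linear-quadratic approximation.

**Lemma 4.** Let (A1)–(A2) hold, and let $\mathcal U$ be compact with $0$ in its interior. For all sufficiently small $\xi$, uniformly in $\theta\in\Theta$,

$$|\mathcal J_\theta(\xi)-V_\theta(\xi)|\le C\|\xi\|^3,$$

and every optimal input satisfies $\int_0^\infty\|u(\tau)-K_\theta e^{A_\theta^c\tau}\xi\|^2d\tau\le C\|\xi\|^3$.

*Proof.* Put $g_\theta(z)=f(z,\theta)-M_\theta z$. For $\|x\|\le1$ and $u\in\mathcal U$, one has $\|g_\theta\|\le C\|z\|^2$ and $\|f\|\le C\|z\|$. Near the origin, the feedback $u=K_\theta x$ is admissible and has $V_\theta$ as a strict Lyapunov function. Its cost is at most $C\|\xi\|^2$, so only inputs with at most this cost need to be considered.

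For such an input, $\frac d{d\tau}\|x\|^2\le C\|z\|^2$ as long as $\|x\|\le1$. Hence $\sup\|x\|\le C\|\xi\|$. Also $\liminf_{\tau\to\infty}\|x\|=0$, because the cost is finite. Integrating (3) gives

$$\int_0^\infty\ell\,d\tau=V_\theta(\xi)+\int_0^\infty\|u-K_\theta x\|_R^2d\tau+2\int_0^\infty x^TP_\theta g_\theta\,d\tau ,$$

and the last term is $O(\|\xi\|^3)$. This proves the lower bound for $\mathcal J_\theta$. The choice $u=K_\theta x$ proves the upper bound.

For an optimal input, it follows that $\|u-K_\theta x\|_2^2\le C\|\xi\|^3$. Since $u-K_\theta x$ is bounded, also $\int_0^\infty\|z\|^4d\tau\le C\|\xi\|^3$. Finally, $x-e^{A_\theta^c\tau}\xi$ is the response of the stable matrix $A^c_\theta$ to the forcing $B_\theta(u-K_\theta x)+g_\theta$. Its squared $\mathcal L_2$ norm is therefore at most $C\|\xi\|^3$, and the second claim follows. $\blacksquare$

**Theorem 2.** Let (A1)–(A2) hold, let $\mathcal U$ be compact with $0$ in its interior, and let $h\in(0,1]$ and $\gamma$ satisfy (6). Suppose that $w=0$, that the initial record is noise-free (possibly empty), and that the minimum in (4) is attained at each step. Then there exists $r_0>0$, independent of $\theta_*$ and of the record, such that (18) holds whenever $\|x_0\|\le r_0$.

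*Proof.* Let $r>0$ be small, and suppose that $\|x_k\|\le r$ for $k\le\kappa$. Put $S=\sum_{k\le\kappa}\|x_k\|^2$, so that $\sum_{k\le\kappa}\|x_k\|^3\le rS$. Define $\nu$ as in Lemma 3, and let $\omega=g_*(z)$.

On the $k$th period, Lemma 4 gives $\int\|\nu\|^2dt\le C\|x_k\|^3$. Gronwall's inequality then gives $\|x\|\le C\|x_k\|$. Since $\nu$ is bounded, $\int\|z\|^4dt\le C\|x_k\|^3$ on the same period. Consequently,

$$\int_0^{t_\kappa}\Big(\|\nu\|^2+\sup_\theta\|g_\theta(z)\|^2\Big)dt\le CrS .$$

The residual of the model $\theta_k$ is $\Delta_kz+g_*-g_k$. The two comparisons leading to (19) and (20) are repeated, with $\mathcal J$ in place of $V$ and $g_*-g_k$ in place of $w$. By Lemma 4, replacing $\mathcal J$ by $V$ changes (19), and the sum of (20), by at most $CrS$. Hence (7a)–(7c) hold for every $\beta>C\gamma(\|x_0\|^2+rS)$, and Lemma 3 gives $S\le D(\|x_0\|^2+rS)$.

Fix $r\le1/(2D)$. Then $S\le2D\|x_0\|^2$. For small $r_0$, this implies $\|x_{\kappa+1}\|\le C\|x_\kappa\|\le r$. By induction, $\|x_k\|\le r$ for all $k$. The estimate for $S$ can now be restarted at every $t_k$, and (18) follows as in Theorem 1. $\blacksquare$

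*Remark 1.* Without excitation, the parameter need not converge. If $w=0$ and $\epsilon_0$ vanishes exactly at $\theta_*$, then $\gamma\epsilon_0(\theta_k)\le W_k\to0$ in both theorems. In that case $\theta_k\to\theta_*$ by compactness.

## 5 Effect of Fast Sampling

In this section, the exponent in (6) is shown to be optimal. First, a closed curve of wrong models is constructed. Then it is shown that the controller can travel along this curve indefinitely while the state grows.

Fix $n\ge2$, and let

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\Omega=\operatorname{diag}\big((n-1)J,\,(n-3)J,\dots\big)\in\mathbb R^{n\times n},\qquad U_t=e^{\Omega t}.$$

The last block of $\Omega$ is $J$ for even $n$, and the scalar $0$ for odd $n$. The matrices $U_t$ are orthogonal, and $U_\pi=\pm I$. Let $l=2$ for even $n$ and $l=3$ for odd $n$. Let $\Pi$ be the projection on the last $l$ coordinates, and let $\mathbf 1$ be the vector of ones. For $\delta\in(0,1/2)$, define

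$$a=\frac{\Pi\mathbf 1}{\sqrt l},\qquad b=a+\frac{(I-\Pi)\mathbf 1}{\delta},\qquad F=\Big(\big(\delta-\tfrac12\big)I+\tfrac1{10}\Omega\Big)\Pi,$$

$$K=F+ab^T,\qquad Q=0.3I-F^TF,\qquad R=I .$$

Then $\|a\|=1$ and $F^TF\preceq0.29I$, so $Q\succ0$. Both $F$ and $Q$ commute with $U_t$. For $\rho>0$, put

$$A_*=\rho I+\Omega,\qquad P=\int_0^\infty e^{-2\rho t}\,U_t(bb^T-0.3I)U_{-t}\,dt,$$

so that $A_*^TP+PA_*=bb^T-Q-F^TF$.

Let $\langle\cdot\rangle$ denote the mean over $[0,\pi]$. The block frequencies are distinct and have the same parity, so $\langle U_t\mathbf 1\mathbf 1^TU_{-t}\rangle=I$. Hence, as $\rho\to0$,

$$2\rho P\to\bar P=(l^{-1}-0.3)\Pi+(\delta^{-2}-0.3)(I-\Pi)\succ0. \tag{21}$$

For small $\rho$, therefore, $P\succ0$. Put $B=-P^{-1}K^T$ and $B_\varphi=U_\varphi BU_{-\varphi}$.

The input is $u=(u_1,u_2)\in\mathbb R^n\times\mathbb R^n$. The family consists of the true plant

$$\dot x=A_*x+\eta u_2, \tag{22}$$

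where $\eta>0$ will be small, and of the $\pi$-periodic curve of models

$$\dot x=A_*x+B_\varphi(u_1-Fx),\qquad\varphi\in\mathbb R. \tag{23}$$

The entries of $M_\theta$ are taken as the parameter $\theta$, so (A1) holds.

For $\varphi=0$, the state matrix in (23) is $A=A_*-BF$, and

$$A^TP+PA-PBB^TP+Q=bb^T-(K-F)^T(K-F)=0 .$$

Since $P,Q\succ0$, Lyapunov's theorem shows that $A^c=A+BK=A_*+Bab^T$ is Hurwitz. So this model is stabilizable, its Riccati solution is $P$, and its optimal input is $u_1=Kx$, $u_2=0$. The other models (23) are obtained from it by conjugation with $U_\varphi$. The plant (22) is controllable, so (A2) holds, and

$$P_*=\eta^{-2}\big(\rho I+(\rho^2I+\eta^2Q)^{1/2}\big)\succeq2\rho\eta^{-2}I. \tag{24}$$

The map sending $\xi\in\mathbb R^n$ to the function $b^TU_{-t}\xi$ is injective, because $\langle U_tbb^TU_{-t}\rangle\succ0$. Its range is therefore the whole $n$-dimensional space of real trigonometric polynomials with frequencies $n-1,n-3,\dots$. Choose $\xi$ such that

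$$b^TU_{-t}\xi=\sin^{n-1}t. \tag{25}$$

With $g(t)=\sin^{2n-2}t$ and $a_t=U_{-t}a$, define

$$\mathcal V(\varphi)=V_\varphi(\xi)=\int_0^\infty e^{-2\rho t}\big(g(t+\varphi)-0.3\|\xi\|^2\big)dt,$$

$$\mathcal E(\varphi)=\int_0^\infty e^{-2\rho t}\|B_\varphi a_t\|^2dt=\int_0^\infty e^{-2\rho t}\|Ba_{t+\varphi}\|^2dt .$$

A $\pi$-periodic $C^2$ function is said to have a *regular minimum* at $\psi$ if $\psi$ is its only minimizer modulo $\pi$ and its second derivative there is positive. The following elementary fact is used twice.

> **(∗)** Let $G_0$ have a regular minimum at $0$. If $G$ is $\pi$-periodic, $G'$ is sufficiently close to $G_0'$ in $C^1$, and $G'(\psi)=0$ for a sufficiently small $\psi$, then $G$ has a regular minimum at $\psi$.

Indeed, $G''>0$ on a fixed neighborhood of $0$, and $G>G(0)$ outside that neighborhood, modulo $\pi$.

**Lemma 5.** The numbers $\delta$ and $\rho$ can be chosen so that $P\succ0$, $\mathcal V'(0)>0>\mathcal E'(0)$, and $\mathcal V+\mu\mathcal E$ has a regular minimum at $0$, where $\mu=-\mathcal V'(0)/\mathcal E'(0)$.

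*Proof.* Let $r(t)=a^Ta_t$. This equals $\cos t$ if $l=2$, and $1-\frac43\sin^2t$ if $l=3$. In both cases, $1-r^2\ge\frac89\sin^2t$. Since $\dot a_t=-\Omega a_t$,

$$K^Ta_t=(\delta-\tfrac12)a_t+\tfrac1{10}\dot a_t+rb .$$

Using $a_t\perp\dot a_t$, one finds

$$\|\Pi K^Ta_t\|^2=\text{const}+2\delta r^2+\tfrac1{10}(r^2)',\qquad\|(I-\Pi)K^Ta_t\|^2=(n-l)\delta^{-2}r^2 .$$

By (21), it follows that

$$\|\bar P^{-1}K^Ta_t\|^2=\text{const}+\alpha\big((r^2)'+\lambda r^2\big).$$

Here $\alpha=\frac1{10}(l^{-1}-0.3)^{-2}$, and $\lambda=20\delta+O(\delta^2)$ is positive.

Now let $\rho\to0$ with $\delta$ fixed. For $j\ne0$, the derivative of $\int_0^\infty e^{-2\rho t}e^{ij(t+\varphi)}dt$ with respect to $\varphi$ tends to $-e^{ij\varphi}$. All functions involved are trigonometric polynomials of bounded degree. Hence, in $C^1$,

$$\mathcal V'\to\langle g\rangle-g,\qquad\frac{\mathcal E'}{4\rho^2\alpha}\to-(r^2)'+\lambda\big(\langle r^2\rangle-r^2\big).$$

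At $\varphi=0$, these limits are $\langle g\rangle>0$ and $-\lambda(1-\langle r^2\rangle)<0$. Put $\zeta=\langle g\rangle/(1-\langle r^2\rangle)$. Then $(\mathcal V+\mu\mathcal E)'\to G_0'$ in $C^1$, where

$$G_0(\varphi)=\frac\zeta\lambda\big(1-r(\varphi)^2\big)+\int_0^\varphi\big(\zeta(1-r^2)-g\big)dt .$$

The last integrand has mean zero, vanishes at $0$, and does not depend on $\delta$. The integral is therefore $O(\sin^2\varphi)$, uniformly in $\delta$. Fix $\delta$ so small that $G_0\ge\sin^2\varphi$. Since $(\mathcal V+\mu\mathcal E)'(0)=0$, the claim follows from (∗) for small $\rho$. $\blacksquare$

### 5.1 Stability Considerations

The values of $\delta$ and $\rho$ from Lemma 5 are now fixed.

**Theorem 3.** Let $n\ge2$. There exist $\eta,c_0>0$ such that the linear family (22)–(23), which satisfies (A1)–(A2), has the following property. Whenever $0<h\le1$ and

$$0<\gamma\le c_0\,h^{-2(n-1)},$$

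there is a noise-free initial record for which every closed-loop trajectory with $w=0$ and $x_0=\xi$ satisfies $\|x(t)\|=e^{\rho t}\|\xi\|$ for all $t\ge0$.

*Proof.* As long as only the models (23) are selected, $u_2=0$ and $x(t)=e^{\rho t}U_t\xi$. It has to be shown that the true plant is never selected. The constants in this proof do not depend on $\eta$, which is chosen last.

**Step 1: a self-reproducing record.** Suppose that the model $\psi+t_k$ is selected at time $t_k$, where $\psi\ge0$ is small. Then, on the $k$th period,

$$u_1-Fx=e^{\rho t_k}U_{\psi+t_k}y(\tau),\qquad y(\tau)=\big(Ke^{A^c\tau}-Fe^{A_*\tau}\big)U_{-\psi}\xi .$$

Define

$$Z=\int_0^hyy^Td\tau,\qquad Y_k=\sum_{j=-\infty}^{k-1}e^{2\rho t_j}U_{\psi+t_j}ZU_{\psi+t_j}^T .$$

Then $Y_k=e^{2\rho t_k}U_{t_k}Y_0U_{t_k}^T$.

As the initial record, take the trajectory $x\equiv0$, $u_2\equiv0$ of (22) on a unit interval, with a piecewise constant $u_1$ such that $\int u_1u_1^Tdt=Y_0$. The residual of the model $\varphi$ is $-B_\varphi(u_1-Fx)$. If the supposed selections were made before $t_k$, then $\epsilon_k(\varphi)=\operatorname{tr}B_\varphi Y_kB_\varphi^T$. The objective (5) of the model $\varphi+t_k$ at time $t_k$ is then $e^{2\rho t_k}G(\varphi)$, where

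$$G(\varphi)=\mathcal V(\varphi)+\gamma\operatorname{tr}B_\varphi Y_0B_\varphi^T .$$

By (24), the objective of the true plant is at least $2\rho\eta^{-2}e^{2\rho t_k}\|\xi\|^2$. By induction on $k$, it is enough to find $\psi$ such that

$$G\text{ has a regular minimum at }\psi,\qquad G(\psi)<2\rho\eta^{-2}\|\xi\|^2. \tag{26}$$

**Step 2: the data collected in one period.** By (25),

$$\chi(\tau):=b^Te^{A_*\tau}U_{-\psi}\xi=e^{\rho\tau}\sin^{n-1}(\psi-\tau).$$

Since $A^c=A_*+Bab^T$, variation of constants gives

$$y(\tau)=a\chi(\tau)+K\int_0^\tau e^{A^c(\tau-s)}Ba\,\chi(s)\,ds .$$

In $\mathcal L_2(0,h)$, the norm of the last term is at most $Ch$ times that of $\chi$. Hence, uniformly in $\psi$,

$$Z=h\,\bar g(\psi,h)\big(aa^T+O(h)\big),\qquad\bar g(\psi,h):=\frac1h\int_0^hg(\psi-\tau)\,d\tau>0 .$$

By convergence of Riemann sums, $Y_0/\bar g\to\int_0^\infty e^{-2\rho t}a_ta_t^Tdt$ as $(\psi,h)\to(0,0)$. Therefore

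$$G=\mathcal V+\gamma\,\bar g(\psi,h)\,\mathcal E_{\psi,h},\qquad\text{where }\mathcal E_{\psi,h}\to\mathcal E\text{ in }C^2 .$$

**Step 3: choice of $\psi$.** Let $\mu(\psi,h)=-\mathcal V'(\psi)/\mathcal E_{\psi,h}'(\psi)$. This is continuous in $\psi$, and it tends to $\mu$ as $(\psi,h)\to(0,0)$. By Lemma 5 and (∗), there are $\psi_0\in(0,1)$ and $C_2$ such that, for $0\le\psi\le\psi_0$ and $0<h\le\psi_0/2$:

- $\mu/2\le\mu(\psi,h)\le2\mu$;
- $\mathcal V+\mu(\psi,h)\mathcal E_{\psi,h}$ has a regular minimum at $\psi$, with value at most $C_2\|\xi\|^2$.

Put

$$\gamma_1=\frac{2\mu}{g(\psi_0/2)},\qquad c_0=\min\Big\{\frac\mu2,\ \gamma_1\Big(\frac{\psi_0}2\Big)^{2n-2}\Big\}.$$

Suppose that $\gamma_1<\gamma\le c_0h^{2-2n}$. Then $h<\psi_0/2$, and

$$\gamma\bar g(0,h)\le\gamma h^{2n-2}\le\mu/2,\qquad\gamma\bar g(\psi_0,h)\ge\gamma_1g(\psi_0/2)=2\mu .$$

By the intermediate value theorem, $\gamma\bar g(\psi,h)=\mu(\psi,h)$ for some $\psi\in[0,\psi_0]$. This $\psi$ satisfies (26), provided that $2\rho\eta^{-2}>C_2$.

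**Step 4: small weights.** If $\gamma\le\gamma_1$, the empty record is used. While only the models (23) have been selected, $\|u_1-Fx\|\le Ce^{\rho t}\|\xi\|$. Hence $\epsilon_k(\varphi)\le C\|x_k\|^2$, and every model (23) has objective at most $C_3\|x_k\|^2$, with $C_3$ independent of $h$ and of $\gamma\le\gamma_1$.

The choice of $\eta$ with $2\rho\eta^{-2}>\max\{C_2,C_3\}$ completes both cases. $\blacksquare$

*Remark 2.* The construction is invariant under scaling of the state and the record together. Near the origin, an input constraint of the kind in Theorem 2 is inactive for every model. Thus arbitrarily small initial states, with suitable records, leave a fixed ball, and the exponent in Theorem 2 is also optimal.

## 6 Examples

Two examples are treated analytically. The first shows that failure under fast sampling needs no special initial data. The second shows that the growth of the record is needed for global stability.

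### 6.1 Example 1

Let $n=2$, $Q=75I$ and $R=I$. The true plant and the other models are

$$\dot x=(2I+J)x+\tfrac1{12}u_2,\qquad\qquad\dot x=(2I+J)x+vv^Tu_1\quad(v\in\mathbb R^2,\ \|v\|=1).$$

**Theorem 4.** For this family and every $\gamma>0$, there exists $h_0(\gamma)>0$ with the following property. If $h\le h_0(\gamma)$, $w=0$ and the initial record is empty, then $\|x(t)\|=e^{2t}\|x_0\|$ for every $x_0\ne0$.

*Proof.* In the basis $(v,Jv)$, the Riccati solution of the model $v$ is $\begin{bmatrix}15&45\\45&510\end{bmatrix}$, as substitution shows. Put $a=(45J-15I)x$, so that $\|a\|^2=2250\|x\|^2$. The optimal feedback of this model is $u_1=vv^Ta$, $u_2=0$. Along the free motion $x(t)=e^{(2I+J)t}x_0$, $t\in\mathbb R$, the Riccati equation gives

$$\frac d{dt}V_v(x)=(v^Ta)^2-75\|x\|^2 .$$

Hence, until the true plant is selected, the objective of the model $v$ is $v^TS_kv$, where

$$S_k=\int_{-\infty}^{t_k}\big(aa^T-75\|x\|^2I\big)dt+\gamma\int_0^{t_k}u_1u_1^Tdt .$$

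The best such model $v_k$ is an eigenvector for the smaller eigenvalue of $S_k$. Its input $u_1$ is parallel to $v_k$ throughout the period.

Let $r_k\|a(t_k)\|^2$ be the gap between the two eigenvalues. Let $\phi_k$ be the angle, modulo $\pi$, from the upper eigenvector to $a(t_k)$. Direct integration gives $r_0=1/\sqrt{20}$ and $\phi_0=\frac12\arctan\frac12$. With $a$ and $x$ evaluated at $t_k$,

$$S_{k+1}=S_k+h\big(aa^T-75\|x\|^2I+\gamma(v_k^Ta)^2v_kv_k^T\big)+O(h^2)\|a\|^2 .$$

The vector $a$ rotates at rate $1$, and $\|a\|^2$ grows at rate $4$. First-order perturbation of the eigenvalues and eigenvectors therefore gives $(r_{k+1},\phi_{k+1})=(r_k,\phi_k)+h(\dot r,\dot\phi)+O(h^2)$, where

$$\dot r=1-4r-(2+\gamma)\sin^2\phi,\qquad\dot\phi=1-\frac{\sin\phi\cos\phi}r .$$

For fixed $\gamma$, the remainder is uniform on compact subsets of $\{r>0\}$. Consider the compact set

$$\mathcal R=\{0\le\phi\le\pi/4,\ \ r\le1/3,\ \ r\cos^{2+\gamma}\phi\ge\varepsilon\},\qquad\varepsilon>0 .$$

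On the faces $\phi=0$, $\phi=\pi/4$ and $r=1/3$, respectively, one has $\dot\phi=1$, $\dot\phi\le-1/2$ and $\dot r\le-1/3$. Moreover,

$$\frac d{dt}\log\big(r\cos^{2+\gamma}\phi\big)=\frac1r-4-(2+\gamma)\tan\phi\ge\frac1r-6-\gamma .$$

For small $\varepsilon=\varepsilon(\gamma)$, this is positive on the remaining face, and $(r_0,\phi_0)\in\mathcal R$. The vector field then points strictly inward on every face. By compactness, $\mathcal R$ is invariant under the sampled map for all small $h$.

In $\mathcal R$, the gap is at least $\varepsilon\|a(t_k)\|^2$. For small $h$, this exceeds $\gamma\int_{t_k}^{t_{k+1}}\|u_1\|^2dt$. Adding the new data, a multiple of $v_kv_k^T$, to $S_k$ then leaves its larger eigenvalue unchanged. By induction,

$$\lambda_{\max}(S_k)\le\int_{-\infty}^{t_k}\|a\|^2dt=562.5\,\|x_k\|^2 .$$

As in (24), $V_*(x_k)\ge576\|x_k\|^2$. Hence the true plant is never selected. $\blacksquare$

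For any fixed $\gamma\ge\gamma_0$, Theorem 1 shows that this closed loop is globally exponentially stable for $\sqrt{\gamma_0/\gamma}\le h\le1$. Theorem 4 shows that reducing $h$ alone makes it diverge from every nonzero state, when the initial record is empty.

### 6.2 Example 2

Let $\dot x=\theta x+u$, with $\Theta=[-2,2]$, $\theta_*=2$ and $Q=R=1$. Then $P_\theta=\theta+\sqrt{\theta^2+1}$. Suppose that the record is frozen, as in [2], so that $\epsilon_k=\epsilon_0$ for all $k$. Comparison with $\theta=-2$ gives

$$P_k\le\sqrt5-2+\gamma\epsilon_0(-2)/x_k^2 .$$

For sufficiently large $|x_k|$, the right side is at most $1$. Then $|u|\le|x_k|$ throughout the period, and $|x_{k+1}|\ge e^h|x_k|$. Thus no weight makes the frozen scheme globally stable, however exciting the record is. With the growing record, Theorem 1 gives global exponential stability for all $\gamma\ge\gamma_0$ and all $h\le1$, since $n=1$.

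## 7 Conclusion

Joint optimization of the input and the parameter needs no preliminary learning phase, provided that the controller records its own trajectory and weights the data heavily enough. For compact stabilizable families with $n$ states, a weight of order $h^{-2(n-1)}$ gives global exponential stability and a finite gain in the linear case. It gives local exponential stability in the noise-free nonlinear case. The order cannot be lowered in general, because a controller that replans quickly can keep postponing the input that would refute its model.

Several questions remain open. The unstable families constructed here are nonconvex, and convex families may allow a smaller exponent. Theorem 3 uses a chosen initial record, while for the empty record Theorem 4 proves failure without a sharp rate. Finally, the effects of local minima, of estimated state derivatives and of a pseudospectral transcription have not been analyzed.
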